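# MINIMAX PREDICTION AT EVERY COMMUNICATION BUDGET IN DISTRIBUTED LOW-RANK REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank multivariate regression is often fitted by workers that hold different observations and communicate little. When the local designs are singular and heterogeneous, the available finite-iteration bounds depend on the smallest positive curvature of the pooled loss, and each round transmits a full coefficient matrix. We propose a multilevel spectral ridge estimator that spends more communication on stronger response directions. Its statistical error has the centralized order for every design, with no curvature or signal condition. With $p$ predictors, at most $p$ responses, and $b$ bits per worker, the $j$th singular value $\beta_j$ of the coefficient matrix adds at most $\beta_j^2\min\{1,(jp/b)^2\}$ to the squared error, up to logarithmic factors. We prove a matching lower bound for all randomized interactive protocols until $b$ nearly suffices to upload a Gram matrix. These results determine the minimax prediction error, up to logarithmic factors, for every budget and every sequence of singular values.

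## 1 INTRODUCTION

A regression of $q$ responses on $p$ predictors has $pq$ coefficients, but only $r(p+q-r)$ free parameters when its rank is $r$. For $p=q=1000$ and $r=5$, the two counts are one million and 9,975. On pooled data, thresholding the singular values of the least-squares fit attains the corresponding prediction rate for every design (Bunea et al., 2011; Giraud, 2011). We ask how much of this accuracy survives when the observations are divided among workers.

The distributed methods of Chen et al. (2022) and Hu et al. (2026) need an invertible local Gram matrix. The closest work, Anonymous (2027), removes this requirement through stabilized spectral proximal updates. Its Theorem 1 bounds the squared prediction error of the convex target by $8r_X\lambda_1^2/\kappa_+$, where $r_X$ is the identifiable rank, $\lambda_1$ is the penalty level, and $\kappa_+$ is the smallest positive transformed curvature. The resulting rate is minimax when a condition number is bounded. Its Theorem 9 removes this factor in the limit, under a signal condition that depends on $\kappa_+$. Stopping after $T_1$ rounds adds a squared error of order $T_1^{-2}$, and every round costs $2pq$ scalars per worker.

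Distributed Frank–Wolfe methods exchange only vectors, but their error bound decreases as the inverse of the number of steps (Zheng et al., 2018). Randomized subspace iteration also uses thin matrices (Halko et al., 2011), and Kacham & Woodruff (2021) combine a Krylov version with inexact solves for reduced-rank regression.

Lower bounds with the accelerated dependence on conditioning are available for restricted update rules (Arjevani & Shamir, 2015) and for matrix–vector queries (Dereziński et al., 2026; Shamir, 2026). For unrestricted messages, the bounds of Tsitsiklis & Luo (1987) and Alistarh & Korhonen (2021) are nearly linear in the dimension. Those of Vempala et al. (2020) and Ghadiri et al. (2024) concern exact or relative-error solutions, and that of Dagan et al. (2019) concerns a single pass. None of these results describes how the prediction error depends jointly on the budget and the singular values.

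In this article, we determine that dependence. Our estimator writes a weakly regularized ridge fit as a telescoping sum of more strongly regularized fits. Differences that are expensive to compute are small, and we approximate them with low rank. The allocation follows the principle of multilevel Monte Carlo (Giles, 2008).

First, we prove a prediction bound that contains no curvature. At equal communication, up to logarithmic factors, it also multiplies the stopping error of the $j$th singular value by $(j/q)^2$.

Second, we show that the selected rank never exceeds $r_X$. With a sufficient budget, it equals $r_X$ whenever the signal is a constant multiple of the centralized noise level.

Third, we prove that no protocol improves these prediction bounds beyond logarithmic factors. The main point is the dependence on rank. Although $r$ response directions share one design, they require $r$ times the communication of one direction, until uploading the Gram matrix becomes cheaper.

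Sections 2 and 3 describe the model and the estimator. Section 4 states the results, Section 5 records their limits, and Appendix S1 contains the proofs.

## 2 DISTRIBUTED REGRESSION UNDER A BIT BUDGET

Each of $m\ge2$ workers holds $X_s\in\mathbb R^{n_s\times p}$ and $Y_s=X_sB^\star+E_s\in\mathbb R^{n_s\times q}$. Stacking the rows gives $Y=XB^\star+E$. We rescale the data so that $\|X\|_{\rm op}\le1$, which takes one setup scalar from each worker. The loss is $\|X(\widehat B-B^\star)\|_F^2$.

Let $P_X$ project onto the column space of $X$, and write
$$\Sigma=X^\top X,\qquad M=XB^\star,\qquad r_X=\operatorname{rank}(M),\qquad \xi=\|P_XE\|_{\rm op}.$$
Let $\kappa\in[1,\infty]$ be a known number such that all nonzero eigenvalues of $\Sigma$ are at least $1/\kappa$. The choice $\kappa=\infty$ is always available. Singular values $\sigma_j(\cdot)$ are decreasing and extended by zero. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $c,C$ are positive numerical constants that may change from line to line.

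Worker 1, the master, has a link to every other worker and returns $\widehat B$. A *$b$-bit protocol* sends at most $b$ bits over each link on every input, counting both directions. It may use public and private randomness, any number of rounds, and unlimited exact local computation. The next speaker on a link, and the end of transmission, are determined by the public randomness and the earlier bits on that link.

## 3 MULTILEVEL SPECTRAL RIDGE ESTIMATION

The estimator has a threshold $\lambda>0$, a largest block size $K\le4(p\wedge q)$ that is a power of two, and a budget parameter $T\ge K$. A magnitude bound $R\ge1$ and a failure probability $\delta\in(0,1)$ enter through
$$Q=8mpqKTR/\delta,\qquad \Lambda=\lceil\log_2Q\rceil .$$
If $K>q$, we append $K-q$ zero responses and delete their coefficients at the end.

### 3.1 Ridge fits and spectral selection

For $k\in\{1,2,4,\dots,K\}$, define
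$$\gamma_k=\frac{k}{T\Lambda},\qquad B_k=(\Sigma+\gamma_k^2I)^{-1}X^\top Y .$$
These matrices are never formed. Multiplying $B_k$ by one vector takes about $1/\gamma_k$ exchanges, so multiplying it by $k$ vectors has about the same cost at every level.

For a matrix $A$ with $q$ columns, the routine $\mathrm{Select}(A,k)$ is a thresholded subspace iteration. It draws a standard Gaussian $\Omega\in\mathbb R^{q\times k}$ and computes
$$\Big(\frac{2A^\top A}{3\lambda^2}\Big)^{16\Lambda}\Omega$$
with operator-norm error at most $1/100$. It returns the left singular vectors of the computed matrix whose singular values are at least one.

### 3.2 Step 1: Rank selection

We double $k$ until $\mathrm{Select}(XB_k,k)$ returns fewer than $k$ vectors or $k$ reaches $K$. The initial estimate restricts the last ridge fit to the selected response directions.

### 3.3 Step 2: Multilevel refinement

For each earlier level $k$, we add an approximation of $B_k-B_{2k}$ with rank at most $k$. These corrections reduce the ridge bias in the directions where it is largest.

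**Algorithm 1** Multilevel spectral ridge estimation

1. For $k=1,2,4,\dots,K$, compute $V=\mathrm{Select}(XB_k,k)$, and stop if $V$ has fewer than $k$ columns. Let $\hat k$ be the last level visited.
2. Set $\widehat B_{\rm I}=(B_{\hat k}V)V^\top$.
3. For each level $k<\hat k$, compute $V_k=\mathrm{Select}\{X(B_k-B_{2k}),k\}$.
4. Return $\widehat B=\widehat B_{\rm I}+\sum_{k<\hat k}\{(B_k-B_{2k})V_k\}V_k^\top$.

The products $B_{\hat k}V$ and $(B_k-B_{2k})V_k$ are computed with operator-norm error at most $\lambda/100$. Appendix S1.1 specifies the messages and their precision.

## 4 THEORETICAL RESULTS

### 4.1 Prediction guarantees

The upper bounds hold for fixed data under the following requirement on the tuning values.

**Condition 1.** *The parameters satisfy $\lambda\ge2\xi$ and $\sum_s\|X_s^\top Y_s\|_{\rm op}\le R\lambda$.*

For independent $N(0,\sigma^2)$ errors, $\xi\le\sigma\{\operatorname{rank}(X)^{1/2}+q^{1/2}+t\}$ with probability at least $1-e^{-t^2/2}$. Thus $\lambda$ can be set at the centralized noise level. Let
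$$r_\lambda=\#\{j:\sigma_j(M)>\lambda/2\}\le r_X,\qquad k_*=K\wedge(r_\lambda+1).$$

**Theorem 1.** *Under Condition 1, with probability at least $1-\delta$ over the draws of Algorithm 1,*
$$\|X(\widehat B-B^\star)\|_F^2\le C\Big[\sum_j\{\sigma_j^2(M)\wedge\lambda^2\}+\sum_{j>K/2}\sigma_j^2(M)+\frac1{T^2}\sum_j(j\wedge K)^2\sigma_j^2(B^\star)\Big],\tag{1}$$
*and the number of bits on each link is at most*
$$C\Lambda^7\big\{k_*(p+q)+p\min(T,\;k_*\sqrt\kappa,\;p)\big\}.\tag{2}$$

Theorem 1 places no condition on curvature, local sample sizes, or heterogeneity. Its first term is at most $r_X\lambda^2$, and its second vanishes when $K\ge2r_X$.

With $T$ of order $qT_1$, the cost is at most that of $T_1$ full gradient rounds, up to logarithmic factors. The third term is then at most of order $T_1^{-2}\sum_j(j/q)^2\sigma_j^2(B^\star)$. For rank $r$, this improves the usual accelerated bound $\|B^\star\|_F^2/T_1^2$ by the factor $(r/q)^2$. Because $\sigma_j(B^\star)\le\|B^\star\|_*/j$, the choice $K=T$ also recovers the Frank–Wolfe order $\|B^\star\|_*^2/T$.

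### 4.2 Rank recovery and a sharp oracle inequality

The initial estimate selects the rank. When the ridge bias is small, it needs no refinement.

**Theorem 2.** *On the event of Theorem 1, $\operatorname{rank}(\widehat B_{\rm I})\le r_X$. If $K>r_\lambda$, the following also hold.*

*(a) If $r_X\ge1$ and $\sigma_{r_X}(M)>2\lambda+r_X\|B^\star\|_{\rm op}/T$, then $\operatorname{rank}(\widehat B_{\rm I})=r_X$.*

*(b) If $T\ge50K\|B^\star\|_{\rm op}/\lambda$, then*
$$\|X(\widehat B_{\rm I}-B^\star)\|_F^2\le\inf_B\big\{\|X(B-B^\star)\|_F^2+5\lambda^2\operatorname{rank}(XB)\big\}.$$

Theorem 2(b) has leading constant one, as in Koltchinskii et al. (2011). It needs neither the curvature factors in Theorems 3 and 5 of Anonymous (2027) nor the singular-value gap in the former.

When $\kappa$ is bounded, a large $T$ affects (2) only through $\Lambda$. In the locally singular regime of Corollary 36 of that paper, the cost therefore falls from order $p^{3/2}$ scalars to $O(p\log^7p)$ bits per worker.

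### 4.3 Communication lower bounds and the minimax error

In this subsection, $E$ has independent $N(0,\sigma^2)$ entries, $1\le r\le p\wedge q$, and $\beta>0$. Let $\ell=\lceil\log_2(4p)\rceil$.

**Theorem 3.** *There is a numerical constant $C_0$ with the following property. Let $\sigma\ge0$ and*
$$rp\le b\le p^2/\ell^{C_0},\qquad \epsilon=\ell^{-C_0}(rp/b)^2 .$$
*For every $b$-bit protocol, there are a design with $\epsilon I\preceq\Sigma\preceq I$ and all $n_s<p$, and a matrix $B^\star$ with rank at most $r$ and $\|B^\star\|_{\rm op}\le\beta$, such that*
$$\Pr\big\{\|X(\widehat B-B^\star)\|_F^2>\epsilon\,r\beta^2\big\}>1/4 .$$

Theorem 3 matches the last term of (1) with $T=b/p$, including its cubic dependence on $r$. A standard information argument covers the other two terms.

**Proposition 1.** *Let worker 2 hold the design $I_p$, and let the other designs be zero. For every $b$-bit protocol, some $B^\star$ with rank at most $r$ and $\|B^\star\|_{\rm op}\le\beta$ has loss at least $cr\{\beta^2\wedge\sigma^2(p+q)\}$ with probability greater than $1/4$. If $b\le r(p+q)$, the same holds with $cr\beta^2$.*

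To combine the bounds, fix $\sigma>0$ and $\beta_1\ge\dots\ge\beta_{p\wedge q}\ge0$. Let $\mathcal R(b)$ be the infimum of the losses that a $b$-bit protocol can guarantee with probability at least $3/4$, uniformly over $\|X\|_{\rm op}\le1$ and $\sigma_j(B^\star)\le\beta_j$. Define
$$\Psi(b)=\sum_j\{\beta_j^2\wedge\sigma^2(p+q)\}+\sum_jw_j(b)\beta_j^2,\qquad
w_j(b)=\begin{cases}1,&b<j(p+q),\\ (jp/b)^2,&j(p+q)\le b\le p^2,\\ 0,&\text{otherwise.}\end{cases}$$

**Corollary 1.** *Let $\Lambda_0=\log\{mpq(2+\beta_1/\sigma)\}$. For every $b\ge1$,*
$$\frac c\ell\,\Psi(\ell^{C_0}b)\le\mathcal R(b)\le C\,\Psi(cb/\Lambda_0^7).$$

Corollary 1 determines the minimax error up to logarithmic factors in the error and the budget. For example, let $p=q$, $\beta_j=j^{-\alpha}$ with $\alpha>1/2$, and $p\le b\le p^2$. The communication term of $\Psi$ has order $(p/b)^{\min(2,\,2\alpha-1)}$, with an extra logarithm at $\alpha=3/2$.

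The results also give the cost of the centralized rate $\sigma^2r(p+q)$ when $\kappa$ is finite. Suppose $\beta^2$ exceeds a large multiple of $\kappa\sigma^2(p+q)$. If $rp\le b\le\ell^{-C_0}p\min(r\sqrt\kappa,p)$, then $\epsilon\ge1/\kappa$ and Theorem 3 excludes that rate. Together with Proposition 1 and Theorem 1, this shows that
$$r(p+q)+p\min(r\sqrt\kappa,\;p)$$
bits per link are necessary and sufficient, up to logarithmic factors.

## 5 DISCUSSION

Weak curvature need not reduce statistical accuracy. It does increase the communication needed to reach that accuracy, and the increase is paid separately for each strong response direction.

Our guarantees concern a new estimator and do not sharpen the analysis of the proximal iterates themselves. At equal communication, Algorithm 1 may use more rounds, with shorter messages. It needs an upper bound on the noise level. The logarithmic factors are large, and we have not evaluated the method numerically.

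The budget is measured on the busiest link, and the hard design in Theorem 3 uses two active workers. We do not determine how the total traffic over all links depends on $m$.

## S1 PROOFS

In Appendices S1.1–S1.3, we rescale the responses so that $\lambda=1$, and we write $\beta_j=\sigma_j(B^\star)$. Matrix norms without a subscript are operator norms.

### S1.1 Ridge solves with finite messages

**Lemma 1.** *The computations at level $k$ can be performed to the stated accuracy with $C\Lambda^6\{k(p+q)+p\min(T,k\sqrt\kappa)\}$ bits per link. After a single upload of $Cp^2\Lambda^2$ bits per link, the second term in braces can be omitted.*

*Proof.* Each operation amplifies earlier errors by at most a fixed power of $Q$, so polylogarithmic precision suffices.

*Step 1: Elementary operations.* A level requires $O(\Lambda)$ multiplications of a matrix with at most $k$ columns by $X^\top Y$, $Y^\top X$, $\Sigma$, or $(\Sigma+\gamma^2I)^{-1}$, where $\gamma\in\{\gamma_k,\gamma_{2k}\}$ and $Q^{-2}\le\gamma\le1$. These operators have norm at most $Q^4$. The first three take one exchange. In exact arithmetic, the fourth acts only on matrices $W$ with columns in the range of $\Sigma$.

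*Step 2: One solve.* Put $\omega=(\gamma\vee\kappa^{-1/2})/2$. Starting from zero, run the iteration of Polyak (1964),
$$U_{t+1}=U_t-\tfrac12\{(\Sigma+\gamma^2I)U_t-W\}+(1-\omega)^2(U_t-U_{t-1}).$$
For an eigenvalue $x\in[0,1]$ of $(\Sigma+\gamma^2I)/2$, the characteristic polynomial is $z^2-\{1+(1-\omega)^2-x\}z+(1-\omega)^2$. Its roots have modulus at most one. They have modulus $1-\omega$ when $x\ge\omega^2$, which covers the range of $\Sigma$.

Suppose the input error and rounding perturb each step by at most $e$. The error after $t$ steps is then at most
$$C(t+1)(1-\omega)^tQ^4\|W\|+(t+1)^2e .$$

*Step 3: Precision and cost.* The exact intermediate matrices have norm $Q^{O(\Lambda)}$ when $\|\Omega\|\le Q$, an event included in Lemma 2. Take $t=\lceil C\Lambda^2/\omega\rceil$ and round messages to multiples of $Q^{-C\Lambda}$, with $C$ large. Since the total amplification is $Q^{O(\Lambda)}$, the final error is at most $1/100$. Each entry takes $O(\Lambda^2)$ bits, and $k/\omega\le2\min(T\Lambda,k\sqrt\kappa)$. This gives the first count. If the matrices $X_s^\top X_s$ are uploaded with $C\Lambda^2$ bits per entry, the master runs the iteration alone. □

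### S1.2 Spectral selection

**Lemma 2.** *Fix $A$, and let $V=\mathrm{Select}(A,k)$ and $P=VV^\top$. With probability at least $1-2/Q$, we have $\|\Omega\|\le Q$ and:*

*(a) $\|Av\|_2\ge1.1\|v\|_2$ for all $v$ in the range of $V$;*

*(b) $\|A(I-P)\|\le1.5\{1\vee\sigma_k(A)\}$;*

*(c) $\|A(I-P)\|\le1.5$ if $V$ has fewer than $k$ columns.*

*Proof.* Taking a high power turns polynomial losses from the random start into constant factors.

*Step 1: The random start.* Put $J=16\Lambda$ and $\Phi=(\tfrac23A^\top A)^J$. Work in an ordered eigenbasis of $\Phi$. Let $f_k$ be its $k$th eigenvalue and $\Omega_1$ the first $k$ rows of $\Omega$.

The distance of each row of $\Omega_1$ from the span of the others is the modulus of a standard Gaussian variable. Hence $\Pr\{\sigma_k(\Omega_1)\le t\}\le k^{3/2}t$. Together with Markov's inequality, this gives $\|\Omega\|\le Q$ and $\sigma_k(\Omega_1)\ge Q^{-3}$ with the stated probability.

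*Step 2: Selected directions.* A unit vector $v$ in the range of $V$ is the computed matrix times a vector of norm at most one. Its component along the eigenvalues of $A^\top A$ below $5/4$ therefore has norm at most $(5/6)^JQ+1/100\le1/10$. Thus $\|Av\|_2^2\ge0.99\cdot5/4>1.21$.

*Step 3: Remaining directions.* A unit vector $x$ orthogonal to $V$ satisfies $\|\Omega^\top\Phi x\|_2\le2$. Separating the first $k$ coordinates of $\Phi x$ gives
$$\|\Phi x\|_2\le f_k+Q^3(2+Qf_k)\le Q^5(1\vee f_k).$$
If $V$ has fewer than $k$ columns, then $f_kQ^{-3}\le\sigma_k(\Phi\Omega)\le2$, so $\|\Phi x\|_2\le Q^9$. Jensen's inequality gives $\|Ax\|_2^2\le\frac32\|\Phi x\|_2^{1/J}$. Since $Q^{9/J}\le3/2$, both (b) and (c) follow. □

### S1.3 Proofs of Theorems 1 and 2

There are at most $2K$ calls to Select, so Lemma 2 holds for all of them with probability at least $1-\delta$. We work on this event. Write $P=VV^\top$ and $P_k=V_kV_k^\top$, and let $\hat r$ be the number of columns of $V$.

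The matrices $S_k=X(\Sigma+\gamma_k^2I)^{-1}X^\top$ satisfy $XB_k=S_kY$ and
$$0\preceq S_{2k}\preceq S_k\preceq P_X,\qquad\|(I-S_k)X\|\le\gamma_k/2,\qquad\|(S_k-S_{2k})X\|\le\gamma_k.\tag{3}$$
In particular, $S_kE$ and $(S_k-S_{2k})E$ have norm at most $1/2$.

*Proof of Theorem 1.* We bound each term of the telescoping decomposition separately.

*Step 1: Selected dimensions and cost.* At every level visited in line 1, Lemma 2(a) gives
$$\|Mv\|_2\ge\|S_kMv\|_2\ge0.6\|v\|_2\quad\text{on the range of }V.\tag{4}$$
Thus $V$ has at most $r_\lambda$ columns. It follows that $\hat r\le r_\lambda$, that every level $k<\hat k$ satisfies $k\le r_\lambda$, and that $\hat k\le2k_*$.

Sum Lemma 1 over at most $\Lambda$ levels, switching to the upload as soon as the iterations would exceed its cost. This proves (2).

*Step 2: Decomposition.* We have
$$X\widehat B-M=W-S_{\hat k}M(I-P)-(I-S_1)M-\sum_{k<\hat k}(S_k-S_{2k})M(I-P_k),$$
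where $W$ collects noise and rounding. It is the sum of one matrix of rank at most $\hat r$ and one of rank at most $k$ for each level $k<\hat k$, all with norm at most one. The levels are geometric, so $\|W\|_F\le C\sqrt{r_\lambda}$. Also,
$$r_\lambda\le4\sum_j\{\sigma_j^2(M)\wedge1\},\qquad\|(I-S_1)M\|_F\le\|B^\star\|_F/T .$$

*Step 3: The last level.* The $j$th singular value of $S_{\hat k}M(I-P)$ is at most $\sigma_j(M)$. If $\hat r<\hat k$, Lemma 2(c) also bounds it by 2. The squared Frobenius norm is then at most four times the first sum in (1).

Otherwise $\hat r=\hat k=K\le r_\lambda$, so $\sigma_K(M)>1/2$. Lemma 2(b) bounds the operator norm by $4\sigma_K(M)$. The squared Frobenius norm is then at most $C\sum_{j>K/2}\sigma_j^2(M)$.

*Step 4: The corrections.* By (3), $\sigma_j\{(S_k-S_{2k})M\}\le\gamma_k\beta_j$. Lemma 2(b) gives $\|(S_k-S_{2k})M(I-P_k)\|\le2(1+\gamma_k\beta_k)$. Use the second bound for the first $k$ singular values and the first bound for the rest:
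$$\|(S_k-S_{2k})M(I-P_k)\|_F\le2\sqrt k+C\gamma_k\Big(\sum_{j>k/2}\beta_j^2\Big)^{1/2}.$$
The first terms sum to at most $C\sqrt{r_\lambda}$. By Cauchy–Schwarz, the square of the sum of the second terms is at most
$$C\Lambda\sum_j\beta_j^2\sum_{k<2j,\;k\le K}\gamma_k^2\le\frac C{T^2}\sum_j(j\wedge K)^2\beta_j^2 ,$$
where $k$ runs over powers of two. Adding the bounds proves (1). □

*Proof of Theorem 2.* The selected directions carry enough signal to offset the noise that they admit.

*Step 1: Rank.* By (4), the computed product $XB_{\hat k}V$ differs by at most $0.51$ from a matrix whose smallest singular value is at least $0.6$. It is therefore injective. Relation (4) also shows that $V$ stays injective after any appended coordinates are deleted. Hence $\operatorname{rank}(\widehat B_{\rm I})=\hat r\le r_X$.

If $K>r_\lambda$, then $\hat r<\hat k$. Lemma 2(c) and (3) give
$$\sigma_{\hat r+1}(M)\le\|M(I-P)\|\le2+\gamma_{\hat k}\beta_1/2 .$$
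Since $\hat k\le2r_X$ when $r_X\ge1$, part (a) follows.

*Step 2: Prediction.* Under the premise of (b), $\gamma_{\hat k}\beta_1/2\le0.01$. Thus $\|X\widehat B_{\rm I}-MP\|\le0.52$ and $\|M(I-P)\|\le2.01$.

Write $M=M_h+M'$, where $M_h$ is a best rank-$h$ approximation. The two parts have orthogonal column spaces, and $\|M_h(I-P)\|_F^2\le2.01^2h$. By (4) and the Eckart–Young theorem,
$$\|M'P\|_F^2=\|MP-M_hP\|_F^2\ge0.36(\hat r-h)_+ .$$
Consequently,
$$\|X\widehat B_{\rm I}-M\|_F^2\le0.52^2\hat r+2.01^2h+\|M'\|_F^2-0.36(\hat r-h)_+\le\|M'\|_F^2+5h .$$
Minimizing over $h\ge0$ proves (b). □

### S1.4 Eigenvalue counts under weak correlation

We prove Theorem 3 by turning an accurate regression protocol into a test for correlation. Correlation changes the number of positive eigenvalues of a matrix shared by two parties. Zhang et al. (2015) study the communication needed to estimate such counts. Our reduction makes the count visible in the size of a regression coefficient.

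We use two published results.

**Correlation testing** (Hadar et al., 2019, equation (10) and Theorems 4–5). Two parties observe the respective coordinates of independent pairs of standard Gaussian variables with correlation $\rho$. Let $\Pi_\rho$ be the law of the transcript of an interactive protocol with at most $b'$ bits. The Kullback–Leibler divergence satisfies
$$D(\Pi_\rho\|\Pi_0)\le\rho^2b'.\tag{5}$$
Conditioning extends this bound to protocols with public randomness.

**Unitary moments** (Keating & Snaith, 2000). If $\theta_1,\dots,\theta_{n_0}\in(0,2\pi)$ are the eigenangles of a Haar unitary matrix, then for real $u$,
$$\mathbb E\exp\Big\{u\sum_j\frac{\theta_j-\pi}2\Big\}=\prod_{j=1}^{n_0}\frac{\Gamma(j)^2}{|\Gamma(j+\mathrm iu/2)|^2}=\prod_{j=1}^{n_0}\prod_{l\ge j}\Big(1+\frac{u^2}{4l^2}\Big).\tag{6}$$

We also use the elementary inequality
$$D(\mathbb P\|\mathbb P')\ge\mathbb P(\mathcal A)\log\{1/\mathbb P'(\mathcal A)\}-\log2\quad\text{for every event }\mathcal A.\tag{7}$$

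Take $C_0\ge30$. The premise of Theorem 3 implies $p\ge2^{C_0}$, so increasing $C_0$ lets us assume that $p$ exceeds any given numerical constant. The constants below do not depend on $C_0$. Set
$$L=\ell^2,\qquad n_0=\Big\lfloor\frac p{16(L+1)}\Big\rfloor,\qquad n=4n_0,$$
$$\rho=\frac{rp}{b\ell^5},\qquad\eta=\frac\rho{\ell^2},\qquad\mu=\frac\rho{\ell^6},\qquad g=\Big\lfloor\frac{\rho n}{160}\Big\rfloor .$$
Then $n\ge cp/\ell^2$, $g\ge r\ell^8$, and $1/p\le\mu\le\eta\le\rho\le1/2$.

Party $i\in\{1,2\}$ holds an $n_0\times n_0$ matrix $Z_i$ of standard complex Gaussian entries. Under $\mathbb P_\rho$, corresponding real coordinates have correlation $\rho$. Under $\mathbb P_0$, they are independent. Let $U_i$ be the unitary polar factor of $Z_i$. Let $\mathcal D(U)$ be the real symmetric $n\times n$ representation of the Hermitian matrix $\begin{pmatrix}0&U\\U^*&0\end{pmatrix}$.

**Lemma 3.** *There are a number $|\tau|\le1/2$ and an integer $g\le h\le n$ such that the eigenvalues $x_i\in[-1,1]$ of*
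$$H=H_1+H_2,\qquad H_1=\tfrac14\mathcal D(U_1)-\tau I,\qquad H_2=\tfrac14\mathcal D(U_2),$$
*have the following properties.*

*(a) With $\mathbb P_\rho$-probability at least $c/\ell$, we have $\#\{x_i\ge\eta\}\ge h+g$ and*
$$\sum_{|x_i|\ge\eta}|x_i|^{-1}\le Cn\ell^3.\tag{8}$$

*(b) With $\mathbb P_0$-probability at least $1-e^{-rg}$, we have $\#\{x_i>-\eta\}\le h-g$ and (8).*

*Proof.* The counting function is rigid under independence, while correlation shifts one of its weighted averages.

*Step 1: Rigidity.* The eigenvalues $\nu_i$ of $\frac14\mathcal D(U_1+U_2)$ are $\pm\frac12|\cos(\theta_j/2)|$, each taken twice, where $\theta_j$ are the eigenangles of $U_1^*U_2$. Under $\mathbb P_0$, this unitary matrix is Haar distributed. The count $N(t)=\#\{\nu_i\ge t\}$ then has mean $\bar N(t)=(n/\pi)\arccos(2t)$ for $|t|\le1/2$, extended by constants. Put $\Delta=N-\bar N$ and $\Delta_*=\sup_t|\Delta(t)|$.

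The right side of (6) is at most $\exp\{u^2\log(en_0)/2\}$. The centered number of eigenangles in an arc equals $1/\pi$ times the difference of the sums in (6) for two rotations of the matrix. Hence each $\Delta(t)$ is sub-Gaussian with variance factor $C\ell$. Apply a union bound over the points where $\bar N$ takes the values $0,\dots,n$, and use monotonicity between them:
$$\mathbb P_0(\Delta_*>u)\le Cn\exp(-cu^2/\ell).\tag{9}$$

Thus $\mathbb E_0\exp(c\Delta_*^2/\ell)\le Cn$. Also $D(\mathbb P_\rho\|\mathbb P_0)=-n_0^2\log(1-\rho^2)\le\rho^2n^2$. The variational formula for divergence yields
$$\mathbb E_\rho\Delta_*^2\le C\ell\rho^2n^2.\tag{10}$$

*Step 2: The shift.* Expand the polar factor in Hermite polynomials. The component of degree $j$ contributes $\rho^j$ times its squared norm to $\mathbb E_\rho\operatorname{Re}\operatorname{tr}(U_1^*U_2)$. Keeping only degree one and projecting on $Z_1$ gives
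$$\mathbb E_\rho\operatorname{Re}\operatorname{tr}(U_1^*U_2)\ge\rho\,\frac{(\mathbb E\|Z_1\|_*)^2}{n_0^2}\ge\frac{\rho n_0}2 .$$
The last inequality is Hölder's, with $\mathbb E\operatorname{tr}(Z_1^*Z_1)=n_0^2$ and $\mathbb E\operatorname{tr}\{(Z_1^*Z_1)^2\}=2n_0^3$. Moreover,
$$\int_0^{1/2}4tN(t)\,dt=\sum_i\nu_i^2=\tfrac12\{n_0+\operatorname{Re}\operatorname{tr}(U_1^*U_2)\}.$$
For an independent $t$ uniform on $[0,1/2]$, it follows that $\mathbb E_\rho\Delta(t)_+\ge\rho n/16$.

By (10) and the Paley–Zygmund inequality, $\Delta(t)\ge\rho n/32$ with probability at least $c_1/\ell$. The events $t>1/2-c_1/(8\ell)$ and $\Delta_*>C_1\rho n\ell$ each have probability at most $c_1/(4\ell)$, for $C_1$ large. Hence some fixed $t_0\in[0,1/2-c_1/(8\ell)]$ satisfies
$$\mathbb P_\rho\{\Delta(t_0)\ge5g,\ \Delta_*\le C_1\rho n\ell\}\ge c_1/(2\ell).\tag{11}$$

*Step 3: The threshold.* Set $\tau=t_0-\eta$ and $h=\lceil\bar N(t_0)\rceil+3g$. Because $t_0$ is at distance at least $c/\ell$ from $\pm1/2$,
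$$\bar N(t_0-y)-\bar N(t_0+y)\le Cn\ell y\quad\text{for all }y>0.$$
On the event in (11), $\#\{x_i\ge\eta\}=N(t_0)\ge h+g$, which also shows that $h\le n$.

By (9), the event $\Delta_*\le g$ has $\mathbb P_0$-probability at least $1-e^{-rg}$. On it,
$$\#\{x_i>-\eta\}\le\bar N(t_0)+Cn\ell\eta+g\le h-g .$$
On either event, $\#\{|x_i|\le y\}\le Cn\ell(y+\rho)$ for $y\ge\eta$. Summation over dyadic $y$ bounds the left side of (8) by $Cn\ell(\ell+\rho/\eta)\le Cn\ell^3$. □

### S1.5 A linear system that detects the count

The next construction penalizes negative eigenvalues and leaves positive ones nearly free. It uses the geometric nodes of Newman (1964), arranged in a chain in the manner of domain-wall operators (Kaplan, 1992).

Let $t_1,\dots,t_L$ list each of $2^{-1},\dots,2^{-\ell}$ exactly $\ell$ times. For a scalar $x$ and $u=(z_0,w_1,\dots,w_L)$, put
$$z_j=z_0+\sum_{i\le j}\sqrt{t_i}\,w_i,\qquad f_j=xw_j+\sqrt{t_j}\,(z_j+z_{j-1}),\tag{12}$$
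and define $\phi(x)=\min\{\|f\|_2^2+\mu^2\|u\|_2^2:z_0=1\}>0$.

**Lemma 4.** *For $\eta\le x\le1$, we have $\phi(x)\le2L\mu^2/x$ and $\phi(-x)\ge x/(3L)$.*

*Proof.* Both bounds follow from the identity $\sqrt{t_j}f_j=(x+t_j)z_j-(x-t_j)z_{j-1}$.

*Step 1: Positive arguments.* Choose $f=0$ and solve forward. Then $|z_j|\le1$ and $w_j^2=4t_jz_{j-1}^2/(x+t_j)^2\le1/x$. This gives the first bound.

*Step 2: Negative arguments.* At $-x$, the identity reads
$$z_{j-1}=\frac{x-t_j}{x+t_j}z_j+\frac{\sqrt{t_j}}{x+t_j}f_j .$$
The coefficients of $z_j$ have modulus at most one, and at least $\ell$ of them have modulus at most $1/3$. Their product therefore has modulus at most $3^{-\ell}\le\mu$. The coefficients of $f_j$ are at most $1/(2\sqrt x)$. Hence
$$1\le\mu\sqrt{L+1}\,\|u\|_2+\sqrt{L/(4x)}\,\|f\|_2 ,$$
and Cauchy–Schwarz gives the second bound. □

Now take $z_0,w_j\in\mathbb R^n$ and replace $x$ by $H$ in (12). Independently of $H$ and of each other, draw $G\in\mathbb R^{h\times n}$ with $N(0,1/n)$ entries and $\Xi\in\mathbb R^{h\times r}$ with $N(0,1)$ entries. Define
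$$Fu=(f_1,\dots,f_L,Gz_0),\qquad A=\begin{pmatrix}\mu I&F\\F^\top&-\mu I\end{pmatrix}.$$
Then $A^2=\operatorname{diag}(\mu^2I+FF^\top,\mu^2I+F^\top F)$, so $\|A^{-1}\|\le1/\mu$.

Let $\bar\Xi$ equal $\Xi$ in the rows of $A$ corresponding to $Gz_0$, and zero elsewhere. Put $v=A^{-1}\bar\Xi$ and $a=\sqrt g/\ell^3\ge1$.

**Lemma 5.** *If $H$ has the properties in Lemma 3(a), then $\|G\|\le3$ and $\mu\|v\|\le a$ with probability at least $1/2$. If $H$ has the properties in Lemma 3(b), then $\mu\|v\|_F>9a\sqrt r$ with probability at least $1-2e^{-rg/32}$.*

*Proof.* The $h$ random equations can be solved cheaply when more than $h$ coordinates are nearly free, and not when fewer are.

*Step 1: A variational identity.* For $y\in\mathbb R^h$, embedded as $\bar y$, the ridge formula gives
$$\mu^2\|A^{-1}\bar y\|_2^2=\min_u\{\|Fu-(0,y)\|_2^2+\mu^2\|u\|_2^2\}=\min_z\{\|Gz-y\|_2^2+z^\top\phi(H)z\}=y^\top\Theta y,$$
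where $\Theta=\{I+G\phi(H)^{-1}G^\top\}^{-1}\preceq I$. Thus $\mu v$ and $\Theta^{1/2}\Xi$ have the same singular values. By rotation invariance of $G$, we may take $H$ diagonal.

*Step 2: Many positive eigenvalues.* Let $G_+$ contain the $n_+\ge h+g$ columns with $x_i\ge\eta$. The inverse Wishart mean and rotation invariance give, for its pseudoinverse,
$$\mathbb E\,G_+^\dagger G_+^{\dagger\top}=\frac{nh}{n_+(n_+-h-1)}I\preceq\frac n{g-1}I .$$
Choose $z=G_+^\dagger y$ on these coordinates in Step 1. Lemma 4 and (8) yield
$$\mathbb E\operatorname{tr}\Theta\le\frac n{g-1}\,2L\mu^2\,Cn\ell^3\le Cg/\ell^7 .$$
The Gaussian bound $\mathbb E\|S\Xi\|\le\|S\|_F+\sqrt r\|S\|$ (Halko et al., 2011, Proposition 10.1) now gives $\mathbb E\,\mu\|v\|\le Ca/\sqrt\ell$. Markov's inequality and $\Pr(\|G\|>3)\le e^{-n/2}$ prove the first claim.

*Step 3: Few positive eigenvalues.* At most $h-g$ columns of $G$ have $x_i>-\eta$. As a function of these columns, choose $O\in\mathbb R^{g\times h}$ with orthonormal rows that annihilates them. Applying $O$ to the other columns gives a matrix $G'$ with independent $N(0,1/n)$ entries.

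Let $D_-=\operatorname{diag}\{1/\phi(x_i):x_i\le-\eta\}$. Lemma 4 and (8) give $\operatorname{tr}D_-\le Cn\ell^5$ and $\|D_-\|\le3L/\eta$. By Gaussian concentration, except with probability $e^{-g^2/2}$,
$$\|G'D_-^{1/2}\|_F\le\sqrt{g\operatorname{tr}(D_-)/n}+g\sqrt{\|D_-\|/n}\le C\sqrt{g\ell^5}.$$
At least $g/2$ eigenvalues of $G'D_-G'^\top$ are then at most $C\ell^5$. The Schur complement inequality gives
$$\Theta\succeq O^\top(I+G'D_-G'^\top)^{-1}O,$$
so at least $g/2$ eigenvalues of $\Theta$ are at least $c/\ell^5$.

A $\chi^2_d$ variable is below $d/2$ with probability at most $e^{-d/16}$. Outside a further event of probability $e^{-rg/32}$, we obtain $\mu^2\|v\|_F^2\ge crg/\ell^5=c\ell ra^2>81ra^2$. □

### S1.6 Proof of Theorem 3

*Proof.* Suppose a $b$-bit protocol has loss at most $\epsilon r\beta^2$ with probability at least $3/4$ on every instance allowed by the theorem. We construct a test that contradicts (5).

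*Step 1: The regression instance.* Party 1 draws $G$ and $\Xi$. Write $A=A_1+A_2$, where $A_2$ collects the terms containing $H_2$. Party $i$ knows $A_i$, and $\|A_2\|\le1$. Define
$$X^0=\begin{pmatrix}A_1&I\\A_2&-I\end{pmatrix},\qquad S=\begin{pmatrix}v\\A_2v\end{pmatrix},\qquad\text{so that}\qquad X^0S=\begin{pmatrix}\bar\Xi\\0\end{pmatrix}.$$
The order of $X^0$ is at most $4n(L+1)\le p$. Let $X=\ell^{-3}\operatorname{diag}(X^0,I)\in\mathbb R^{p\times p}$. Let $B^\star$ be $\beta\mu S/(2a)$, padded with zeros to size $p\times q$.

Worker 2 holds the rows containing $A_2$, and the master holds the remaining rows. Every other worker holds one zero row and is simulated by party 1. Each party knows its own design and mean response and adds its own noise. The two parties can therefore run the protocol with $b$ bits.

*Step 2: Admissibility.* Suppose $\|G\|\le3$ and $\mu\|v\|\le a$. The map $u\mapsto(z_0,\dots,z_L)$ has norm at most $L+1$, so $\|X^0\|\le CL\le\ell^3$. Adding the two block rows of $X^0$ shows that $\|(X^0)^{-1}\|\le C/\mu$. Since $\epsilon\le\mu^2/\ell^8$, we have $\epsilon I\preceq\Sigma\preceq I$. Also $\operatorname{rank}(B^\star)\le r$, $\|B^\star\|\le\beta$, and all $n_s<p$.

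*Step 3: The test.* The master multiplies the block of $\widehat B$ corresponding to $S$ by $2a/(\beta\mu)$ and rounds its entries to multiples of $p^{-2}$. Call the result $\widetilde S$ and its upper block $\tilde v$. The master rejects if an entry exceeds $p^3$ in modulus. Otherwise it sends $\widetilde S$ to party 2.

Party $i$ computes its block $e_i$ of $X^0\widetilde S-X^0S$. The parties accept if
$$\|e_1\|_F\le2a\sqrt r,\qquad\|e_2\|_F\le2a\sqrt r,\qquad\mu\|\tilde v\|_F\le5a\sqrt r .$$
The transcript, including the decision, has at most $b+Crp\ell\le Cb\ell$ bits. Because $A(\tilde v-v)=e_1+e_2$, the first two checks imply
$$\mu\|\tilde v-v\|_F\le4a\sqrt r.\tag{13}$$

*Step 4: Acceptance probabilities.* Under $\mathbb P_\rho$, Lemmas 3 and 5 show that the premise of Step 2 holds, and the protocol succeeds, with probability at least $c/\ell$. In that case the residual before rounding is at most $2a\ell^3\sqrt{\epsilon r}/\mu\le a\sqrt r$, and rounding adds at most $a\sqrt r$. The first two checks pass, and (13) gives the third. Moreover, $\|\widetilde S\|_F\le12a\sqrt r/\mu\le p^3$. Thus $\mathbb P_\rho(\text{accept})\ge c/\ell$.

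On any input, acceptance and (13) imply $\mu\|v\|_F\le9a\sqrt r$. Lemmas 3 and 5 give $\mathbb P_0(\text{accept})\le3e^{-rg/32}$.

*Step 5: The contradiction.* Combining (5) and (7) gives
$$crg/\ell\le C\rho^2b\ell .$$
Since $g\ge c\rho p/\ell^2$, this forces $\rho\ge crp/(b\ell^4)$. For large $p$, it contradicts $\rho=rp/(b\ell^5)$. □

### S1.7 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* We apply Fano's method with a Gaussian prior.

*Step 1: The prior.* Let $d=r(p\vee q)$. Fill the first $r$ columns of $B^\star$, or its first $r$ rows if $q>p$, with independent $N(0,s^2)$ entries. If $s^2\le\beta^2/\{64(p\vee q)\}$, then $\mathbb E\|B^\star\|\le\beta/4$. The matrix is therefore admissible with probability at least $3/4$. Comparing volumes shows that, for small $c$, every ball of squared radius $cs^2d$ has prior mass at most $e^{-6d}$.

*Step 2: Information.* Suppose the loss is below $cs^2d$ with probability at least $3/4$ for every admissible matrix. By (7), the mutual information between $B^\star$ and the master's view is at least $(9/16)\,6d-\log2>2d$.

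This information is at most $b$, and it is at most $ds^2/(2\sigma^2)$ when $\sigma>0$. We obtain a contradiction if $b\le r(p+q)$ or if $s\le\sigma$. Choosing the largest permitted $s$ in each case proves both claims. □

*Proof of Corollary 1.* We apply the lower bounds at each rank and tune Algorithm 1 to the budget.

*Step 1: Lower bound.* Let $b'=\ell^{C_0}b$, and let $\psi_j$ be the total contribution of index $j$ to $\Psi(b')$. The parameter class contains every matrix with rank at most $j$ and operator norm at most $\beta_j$.

Proposition 1 gives $\mathcal R(b)\ge cj\{\beta_j^2\wedge\sigma^2(p+q)\}$, and $\mathcal R(b)\ge cj\beta_j^2$ if $b\le j(p+q)$. If $b>j(p+q)$ and $w_j(b')>0$, then $b'\le p^2$, and Theorem 3 gives $\mathcal R(b)\ge j\beta_j^2(jp/b')^2$. Thus $\psi_j\le C\mathcal R(b)/j$ in every case. Summation over $j\le p$ proves the lower bound.

*Step 2: Upper bound.* Let $b''=cb/\Lambda_0^7$. If $b''<p+q$, return zero. Otherwise let $K$ be the smallest power of two that is at least $2\min\{b''/(p+q),\,p\wedge q\}$, and let $\lambda=6\sigma\sqrt{p+q}$. Take $T=4b''/p$ if $b''\le p^2$, and $T=K(1+\beta_1/\lambda)$ otherwise. Finally, set $R=20m(\beta_1/\sigma+\sqrt{pq})$ and $\delta=1/20$.

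The Gaussian bound on $\xi$ and Markov's inequality give Condition 1 with probability at least $0.85$. Because $\Lambda\le C\Lambda_0$, the cost (2) is at most $b$ for small $c$. We stop the protocol on any input for which it would exceed $b$.

Every index $j$ with $K/2<j\le p\wedge q$ has $w_j(b'')=1$. For every $j$, the choice of $T$ gives
$$(j\wedge K)^2\beta_j^2/T^2\le w_j(b'')\beta_j^2+(\beta_j^2\wedge\lambda^2).$$
Since $\sigma_j(M)\le\beta_j$, inequality (1) bounds the loss by $C\Psi(b'')$ with probability at least $3/4$. □
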